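\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\QQ{\mathbb Q}
\def\EP{\E^P}
\def\EQ{\E^Q}
\def\Ehat{\widehat E}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\C{\mathcal C}
\def\B{\mathcal B}
\def\G{\mathcal G}
\def\diff{\mathrm{d}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}

\title{The price of optional stopping for\\ Besag-Clifford e-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Besag-Clifford e-values use $M$ draws from the null to normalize a likelihood ratio that is known up to a constant. They are valid for each fixed $M$ and, under exact sampling, converge to the likelihood ratio. We ask how much of this survives optional stopping in $M$, for any procedure that learns about the model only through the values of the unnormalized ratio at the data and the draws. No such e-process converges to the likelihood ratio in every problem. For ratios with known bounds, we find the exact asymptotic price. Let $\sigma^2$ be the $\chi^2$ divergence between the hypotheses, so that a fixed budget of $M$ draws loses about $\sigma^2/(2M)$ in e-power. A loss of $x\sigma/\sqrt M$ after $M$ draws and of $y\sigma^2/(2M)$ much later are attainable, uniformly over these problems, if and only if $x$ and $y$ are at least the mean and the variance of some left-censored standard normal variable. In particular, an e-process that is efficient at one look cannot uniformly improve afterwards, to first order. Given a maximal budget $N$, we construct a nondecreasing e-process that nearly matches the Besag-Clifford e-value at $N$ and loses about $\sigma\sqrt{2\log(N/M)/M}$ whenever $\log N\ll M\ll N$. The rate and the constant are optimal among e-processes whose final loss is uniformly $O(1/N)$. Without bounds on the ratio, no fixed fraction of it can be guaranteed in the limit once $M$ may depend on the data.
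\end{abstract}

\newpage

\section{Introduction}

Suppose that we observe $X$ and test $\mathcal P=\{P\}$ against $\mathcal Q=\{Q\}$, where $Q\ll P$. We can evaluate a statistic $T(x)\propto q(x)/p(x)$, but we do not know its normalizing constant $Z=\EP[T(X)]$. The log-optimal e-variable
\begin{equation*}
    L=\frac{q(X)}{p(X)}=\frac{T(X)}{Z}
\end{equation*}
is then out of reach. \citet{dombowsky2026} replace $Z$ by an average over simulations $Y^{(1)},\dots,Y^{(M)}$. With $T_0=T(X)$ and $T_i=T(Y^{(i)})$, their \textit{Besag-Clifford e-value} is
\begin{equation}\label{eq:bc}
    \Ehat_M=\frac{T_0}{\bar Z_M},\qquad \bar Z_M=\frac1{M+1}\sum_{i=0}^M T_i,
\end{equation}
where $0/0=0$. It has null expectation at most $1$ whenever the data and the draws are exchangeable (their Proposition~1). If the draws are independent and identically distributed (iid) from $P$, then $\Ehat_M\to L$ almost surely (their Theorem~1). We assume iid draws until Section~\ref{sec:mcmc}.

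The convergence is fast. Fix $b\in(0,1)$, and let $\C_b$ be the class of problems $(P,T)$ with $0\le T\le1$ and $Z\ge b$. Each problem determines $Q$ through $\diff Q=(T/Z)\diff P$. Write $\sigma^2=\Var^P(L)$ for the $\chi^2$ divergence. A Taylor expansion (Section~\ref{supp:prelim}) shows that, uniformly over $\C_b$,
\begin{equation}\label{eq:bc-loss}
    \hat\ell_M:=\KL(Q,P)-\EQ[\log\Ehat_M]=\frac{\sigma^2}{2M}+O(M^{-3/2}).
\end{equation}

These guarantees require $M$ to be fixed in advance. When simulation is expensive, one would like to inspect the e-value and then decide whether to draw more. We therefore consider arbitrary nonnegative sequences
\begin{equation}\label{eq:procedure}
    W_M=w_M(T_0,T_1,\dots,T_M,\xi),\qquad M=1,2,\dots,
\end{equation}
where $\xi$ is an independent random seed and the functions $w_M$ are the same for all problems. We call $W$ an \textit{e-process} for a class of problems if, in each of them, $\EP[W_\tau]\le1$ for every bounded stopping time $\tau$ of the filtration generated by $W$. Its \textit{loss} after $M$ draws is
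\begin{equation*}
    \ell_M=\EQ[\log(L/W_M)]\ge 0,
\end{equation*}
the amount by which its e-power falls short of $\KL(Q,P)$.

One might expect an e-process to match equation~\eqref{eq:bc-loss} up to an iterated logarithm. In fact two looks already change the rate. Let $G$ be a standard normal variable, and for $z\in[-\infty,\infty)$ put
\begin{equation*}
    x_z=\E[\max(G,z)],\qquad y_z=\Var[\max(G,z)].
\end{equation*}

\begin{theorem}\label{thm:frontier}
Let $x,y\ge0$, and let $N=N(M)$ satisfy $N/M\to\infty$ as $M\to\infty$. The following are equivalent.
\begin{itemize}
\item[(a)] There are e-processes for $\C_b$ of the form~\eqref{eq:procedure}, one for each $M$, such that, uniformly over $\C_b$,
\begin{equation*}
    \ell_M\le\frac{x\sigma+o(1)}{\sqrt M}\qquad\text{and}\qquad \ell_N\le\frac{y\sigma^2+o(1)}{2M}.
\end{equation*}
\item[(b)] For some $z\in[-\infty,\infty)$, we have $x\ge x_z$ and $y\ge y_z$.
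\end{itemize}
The implication from (a) to (b) holds for every choice of $N>M$. The e-processes that prove the converse are nondecreasing.
\end{theorem}

The proof is in Section~\ref{supp:frontier}, and Table~\ref{tab:frontier} lists some points of the frontier. Its endpoint $(0,1)$ is attained by computing $\Ehat_M$ and ignoring all later draws. The theorem shows that this apparent waste is forced. If the loss after $M$ draws is uniformly $o(M^{-1/2})$, then no number of further draws brings it uniformly below a fixed proportion $y<1$ of $\sigma^2/(2M)$.

\begin{table}[t]
\centering
\begin{tabular}{lccccc}
\toprule
$z$ & $-\infty$ & $-1$ & $0$ & $1$ & $2$\\
\midrule
$x_z$: first loss, in units of $\sigma/\sqrt M$ & $0$ & $0.083$ & $0.399$ & $1.083$ & $2.008$\\
$y_z$: later loss, in units of $\sigma^2/(2M)$ & $1$ & $0.751$ & $0.341$ & $0.068$ & $0.006$\\
\bottomrule
\end{tabular}
\caption{Points on the frontier of Theorem~\ref{thm:frontier}.}
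\label{tab:frontier}
\end{table}

To get a sense of scale, take $\sigma=1$ and $M=10{,}000$ and drop the error terms. The Besag-Clifford e-value loses $0.00005$. Keeping the option of later reducing this to about a third raises the present loss to $0.004$, which is $80$ times as much.

The rest of the paper is organized as follows. Section~\ref{sec:validity} discusses what a stopping rule may see, Section~\ref{sec:related} covers related work, and Section~\ref{sec:contributions} lists our results. Section~\ref{sec:overshoot} proves the inequality behind the lower bounds. Section~\ref{sec:construction} constructs the matching e-processes, for two looks and for many. Section~\ref{sec:unbounded} removes the bounds on $T$, and Section~\ref{sec:discussion} concludes.

\subsection{E-processes in the number of draws}\label{sec:validity}

Let $\PP$ and $\QQ$ be the joint laws of the data, the draws and the seed when $X\sim P$ and $X\sim Q$, with expectations $\EP$ and $\EQ$. Under both, the draws are iid from $P$ and independent of $X$, so that $\diff\QQ/\diff\PP=L$.

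Whether a sequence is an e-process depends on the filtration \citep{choe2024}. Our definition uses the smallest one, $\G_M=\sigma(W_1,\dots,W_M)$. The lower bound in Theorem~\ref{thm:frontier} therefore cannot be avoided by hiding information from the analyst. For some results we also let the analyst see the observed statistic. We call an e-process \textit{data-visible} if it remains an e-process for $\G_M=\sigma(T_0,W_1,\dots,W_M)$. Every e-process for the filtration that reveals the data, the seed and the draws is data-visible.

Our constructions are at the opposite extreme. They are nondecreasing and satisfy $\EP[W_M]\le1$ for all $M$, so $\EP[\sup_MW_M]\le1$. They are consequently valid at every random time, whatever information is used to choose it.

\subsection{Related work}\label{sec:related}

The statistic in equation~\eqref{eq:bc} is a soft-rank e-value \citep{wang2022}, and it is log-optimal for testing exchangeability at a fixed $M$ \citep{koning2023}. \citet{dombowsky2026} combine it with the exchangeable sampler of \citet{besag1989}. Their e-process advances with new observations, and so do the simulation-based e-processes of \citet{bortolato2026} and \citet{cortinovis2026}. The former of these also analyzes the growth rate at finite $M$. In our setting the observation is fixed and the draws are monitored.

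Monitoring the draws is well understood for Monte Carlo p-values \citep{besag1991,gandy2009}. The closest work is \citet{fischer2025}, who obtain test martingales by betting on the indicators $\mathbf 1(T_i\ge T_0)$. Their aim is to reach the decision of a Monte Carlo test early. Ours is to approach the likelihood ratio, and Theorem~\ref{thm:frontier} shows that restricting the filtration, as they do, does not lower the price of that aim.

\citet{koolen2022} study log-optimal e-processes for composite nulls, and \citet{corenflos2026} finds an iterated-logarithm price for keeping up with the best fixed-horizon e-values. Theorems~\ref{thm:frontier} and~\ref{thm:curve} concern losses that tend to zero, which a comparison on that scale does not resolve. \citet{koning2025} show that a test can be made anytime-valid without losing power at its planned horizon. Theorem~\ref{thm:curve} quantifies, for our problem, how good the earlier looks can be when almost nothing is lost at the horizon. We know of no earlier lower bound for Monte Carlo normalization under optional stopping.

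Several of our tools are borrowed. Taking the maximum of a guaranteed payoff and a multiple of the unconstrained optimum is the classical form of portfolio insurance \citep{elkaroui2005}. Confidence widths involving $\log(N/M)$ appear in finite-horizon bandit problems \citep{lai1987,audibert2009}, and our change of measure follows \citet{lai1985}. The use of rare large values in Section~\ref{sec:unbounded} goes back to \citet{bahadur1956}.

\subsection{Summary of contributions}\label{sec:contributions}

All of the following statements concern procedures of the form~\eqref{eq:procedure}.
\begin{enumerate}
\item If a data-visible e-process exceeds the likelihood ratio at some look, it loses e-power at all later looks (Proposition~\ref{prop:overshoot}). Among mutually absolutely continuous nulls, it can converge to the likelihood ratio for at most one value of $Z$ (Proposition~\ref{prop:one-constant}). For binary $T$, both statements hold for every e-process.
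\item For two widely separated looks, we find the exact asymptotic tradeoff between the two losses over $\C_b$ (Theorem~\ref{thm:frontier}).
\item Over $\C_b$, one nondecreasing e-process has loss within $\epsilon/N$ of $\hat\ell_N$ at a planned budget $N$, and at most $(\sigma+\epsilon)\sqrt{2\log(N/M)/M}$ for $\log N\ll M\ll N$. No data-visible e-process with final loss uniformly $O(1/N)$ improves on the constant $\sigma$, even in a single problem (Theorem~\ref{thm:curve}). The construction extends to Markov chain draws (Corollary~\ref{cor:mcmc}).
\item Let $0\le\varphi(u)\le u$. Over all problems, a data-visible e-process can guarantee a positive multiple of $\varphi(L)$ in the limit if and only if $\varphi(u)=o(u)$ as $u\to\infty$ (Theorem~\ref{thm:unbounded}).
\end{enumerate}

\section{Overshooting the likelihood ratio}\label{sec:overshoot}

\subsection{An inequality between two looks}

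At a fixed $M$, overestimates and underestimates of $L$ cancel in the null expectation. This is why the loss in equation~\eqref{eq:bc-loss} is of second order. A stopping rule can keep the overestimates and discard the underestimates, and the process must pay for this at later times. We write $u_+=\max(u,0)$.

\begin{prop}\label{prop:overshoot}
Let $W$ be an e-process for $(P,T)$. Suppose that $W$ is data-visible or that $T$ takes values in $\{0,1\}$. Then for all $M<N$ and $\kappa\ge0$,
\begin{equation}\label{eq:overshoot}
    \ell_N\ge\frac12\,\EQ\bigg[\Big(\log\frac{W_M}{L}+\kappa\Big)_+^2\bigg]-(e^\kappa-1-\kappa).
\end{equation}
\end{prop}

\begin{proof}
Assume $\ell_N<\infty$. Let $\bar L=\EP[L\mid\G_M]$, which is the density of $\QQ$ with respect to $\PP$ on $\G_M$. Then
\begin{equation}\label{eq:Lbar}
    0<\bar L\le L\qquad\QQ\text{-almost surely}.
\end{equation}
Indeed, $\bar L=L$ in the data-visible case. In the binary case $\bar L\le1/Z$, and $L=1/Z$ almost surely under $\QQ$.

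Let $\tau=M$ if $W_M\ge\EP[W_N\mid\G_M]$, and $\tau=N$ otherwise. Then $W^*=\max\{W_M,\EP[W_N\mid\G_M]\}$ satisfies $\EP[W^*]=\EP[W_\tau]\le1$. Put $u=\log(W^*/\bar L)$, so that $\EQ[e^u]\le1$. By Bayes' formula,
\begin{equation*}
    \EQ[W_N/L\mid\G_M]=\EP[W_N\mathbf 1(L>0)\mid\G_M]/\bar L\le e^u,
\end{equation*}
and Jensen's inequality gives $\ell_N\ge-\EQ[u]$. Adding the nonpositive term $e^\kappa\EQ[e^u-1]$ yields
\begin{equation*}
    \ell_N\ge\EQ[e^{u+\kappa}-1-(u+\kappa)]-(e^\kappa-1-\kappa).
\end{equation*}
Finally, $e^v-1-v\ge v_+^2/2$ for all $v$, and $u\ge\log(W_M/L)$ by equation~\eqref{eq:Lbar}.
\end{proof}

The ratio $T_0/W_M$ can be read as an estimate of $Z$ from $M$ draws. With $\kappa=0$, equation~\eqref{eq:overshoot} says that a small later loss requires this estimate to be rarely too low. It must then be biased upwards, and its bias on the logarithmic scale is exactly $\ell_M$.

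\subsection{Convergence to the likelihood ratio}

If the later loss is to vanish altogether, no overshoot is allowed at all.

\begin{prop}\label{prop:one-constant}
Let $P$ and $P'$ be mutually absolutely continuous, with $Z<Z'$ for the same statistic $T$. Let $W$ be an e-process for both problems, and suppose that $W$ is data-visible or that $T$ takes values in $\{0,1\}$. If $W_N\to L'$ in $\QQ'$-probability, then for every $M$,
\begin{equation*}
    W_M\le\frac{Z}{Z'}\,L\qquad\QQ\text{-almost surely}.
\end{equation*}
\end{prop}

\begin{proof}
Let $\bar L'=\E^{P'}[L'\mid\G_M]$ and $F=\{W_M>\bar L'\}$. Stopping at $M$ on $F$ and at $N$ otherwise gives
\begin{equation*}
    1\ge\E^{P'}[W_M\mathbf 1_F]+\E^{Q'}[(W_N/L')\mathbf 1_{F^c}].
\end{equation*}
Let $N\to\infty$. Fatou's lemma gives $\E^{P'}[W_M\mathbf 1_F]\le\QQ'(F)=\E^{P'}[\bar L'\mathbf 1_F]$, so $\PP'(F)=0$. By equation~\eqref{eq:Lbar}, $W_M\le T_0/Z'$ almost surely under $\QQ'$. The laws of $(T_0,\dots,T_M,\xi)$ under $\QQ$ and $\QQ'$ have the same null sets, which proves the claim.
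\end{proof}

Thus Theorem~1 of \citet{dombowsky2026} has no analogue for e-processes in $M$, even when only two Bernoulli nulls are under consideration. This is why the sharp results in this paper involve a maximal budget $N$.

\section{Nondecreasing Besag-Clifford e-processes}\label{sec:construction}

\subsection{Topping up an interim e-value}

Algorithm~\ref{alg:topup} divides $T_0$ by conservative estimates of $Z$ at a set of interim looks. At time $N$ it raises the current value towards $\Ehat_N$, by as much as validity permits.

To describe the last step, let $\B$ be the multiset $\{T_0,\dots,T_N\}$, whose mean is $\bar Z_N$. If $\bar Z_N=0$, we set $W_N=0$. Otherwise, let $\E^*$ and $\Var^*$ refer to the following random arrangement of $\B$: the element in position $0$ is chosen with probability proportional to its value, and the others are shuffled uniformly. This arrangement has density $\Ehat_N$ with respect to a uniform one. It is also the conditional law of $(T_0,\dots,T_N)$ given $\B$ under $\QQ$.

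\begin{algorithm}[t]
\caption{Nondecreasing Besag-Clifford E-process}
\label{alg:topup}
\begin{algorithmic}[1]
\Require{Budget $N$, looks $m_1<\dots<m_k<N$, and positive estimates $H_{m_j}$ of $Z$ computed from $T_1,\dots,T_{m_j}$.}
\For{$M=1,\dots,N-1$}
    \State Draw $Y^{(M)}$ and report $W_M=\max\{T_0/H_{m_j}:m_j\le M\}$, or $0$ if $M<m_1$.
\EndFor
\State Draw $Y^{(N)}$ and set $R=\bar Z_N/\min_jH_{m_j}$.
\State Find the largest $\lambda\in[0,1]$ with $\E^*[\max(R,\lambda)]\le1$.
\State Report $W_M=\max(W_{N-1},\lambda\Ehat_N)$ for all $M\ge N$.
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:topup}
Suppose that $\E^*[R]\le1$ for every multiset $\B$ of numbers in $[0,1]$ with positive mean.
\begin{itemize}
\item[(a)] The output of Algorithm~\ref{alg:topup} is nondecreasing, and $\E[W_N]\le1$ whenever $T_0,\dots,T_N\in[0,1]$ are exchangeable.
\item[(b)] With iid draws, $\ell_N=\hat\ell_N+\EQ[d(\B)]$, where $d(\B)=-\E^*[\log\max(R,\lambda)]$.
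\item[(c)] If $\lambda_0\in(0,1]$ satisfies $\E^*[\max(R,\lambda_0)]\le1$, then $\lambda\ge\lambda_0$ and
\begin{equation*}
    d(\B)\le\frac{\Var^*[\max(R,\lambda_0)]}{2\lambda_0^2}.
\end{equation*}
\end{itemize}
\end{prop}

\begin{proof}
The map $t\mapsto\E^*[\max(R,t)]$ is continuous, at most $1$ at $t=0$, and at least $1$ at $t=1$. Hence $\lambda$ exists, depends only on $\B$, and satisfies $\E^*[\max(R,\lambda)]=1$. Also $W_N=\Ehat_N\max(R,\lambda)$. Under exchangeability, $\E[W_N\mid\B]=\E^*[\max(R,\lambda)]=1$ when $\bar Z_N>0$, which gives (a). Conditioning on $\B$ under $\QQ$ gives (b).

For (c), $\lambda\ge\lambda_0$ by definition. Taylor's theorem shows that $-\log w\le1-w+(w-1)^2/(2\lambda_0^2)$ for $w\ge\lambda_0$, so $d(\B)\le\Var^*[\max(R,\lambda)]/(2\lambda_0^2)$. Since $\max(R,\lambda)$ is a $1$-Lipschitz function of $\max(R,\lambda_0)$, its variance is no larger.
\end{proof}

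By part (c), interim overshoots enter the final loss through a variance rather than a mean. This matches the square in Proposition~\ref{prop:overshoot}, and it is what makes the constants in our upper and lower bounds agree.

\subsection{Two looks}

Let $A_m$ and $s_m$ be the mean and the standard deviation (with divisor $m$) of $T_1,\dots,T_m$. For finite $z$, the point $(x_z,y_z)$ in Theorem~\ref{thm:frontier} is attained by Algorithm~\ref{alg:topup} with the single look $M$ and
\begin{equation}\label{eq:two-look}
    H_M=\max\Big\{\frac b2,\;A_M+\frac{x_zs_M+\eta}{\sqrt M}\Big\},
\end{equation}
where $\eta>0$ tends to zero slowly. Informally, $\sqrt M(R-1)$ is then close in distribution to $\sigma(G-x_z)$. The last step censors this variable from below at the level that restores a mean of zero. The result is $\sigma\{\max(G,z)-x_z\}$, which has variance $\sigma^2y_z$.

\subsection{Many looks}

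Now suppose that we can afford $N$ draws and want nearly the e-power of $\Ehat_N$ if we use them all. The next theorem determines how good the earlier looks can be. Put
\begin{equation*}
    \rho_M=\sqrt{\frac{2\log(N/M)}{M}}.
\end{equation*}

\begin{theorem}\label{thm:curve}
\leavevmode
\begin{itemize}
\item[(a)] For each $\epsilon\in(0,1)$ there is a constant $C=C(b,\epsilon)$ such that, for every $N\ge C$, there is a nondecreasing process of the form~\eqref{eq:procedure} with the following properties. It is an e-process whenever $T_0,\dots,T_N\in[0,1]$ are exchangeable, and $W_N\ge(1-\epsilon/\sqrt N)\Ehat_N$. In every problem of $\C_b$ with iid draws,
\begin{equation*}
    \ell_N\le\hat\ell_N+\frac\epsilon N,\qquad\text{and}\qquad \ell_M\le(\sigma+\epsilon)\rho_M\ \text{ for all }\ C\log N\le M\le N/C.
\end{equation*}
\item[(b)] Consider data-visible e-processes for $\C_b$ of the form~\eqref{eq:procedure}, one for each $N$, with $\sup_{\C_b}\ell_N=O(1/N)$. Let $M=M(N)$ satisfy $M/\log N\to\infty$ and $M/N\to0$. Then in each fixed problem of $\C_b$,
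\begin{equation*}
    \ell_M\ge(\sigma-o(1))\rho_M.
\end{equation*}
In problems where $T$ takes values in $\{0,1\}$, this holds without data-visibility.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{supp:curve}. Part (b) uses only the two times $M$ and $N$, while part (a) attains the bound at all $M$ in the stated range at once. To first order, monitoring the whole range therefore costs no more than a single interim look.

\subsection{Markov chain draws}\label{sec:mcmc}

Let $U$ be a Markov kernel with stationary distribution $P$, and let $V$ be its time reversal. The parallel method of \citet{besag1989} draws $Y^{(0)}\sim V^J(X,\cdot)$, and then $Y^{(1)},Y^{(2)},\dots$ independently from $U^J(Y^{(0)},\cdot)$. Let $Q^*$ be the law of $Y^{(0)}$ when $X\sim Q$. \citet{dombowsky2026} show that the limit of $\Ehat_M$ has e-power $\KL(Q,P)-\KL(Q^*,P)$. Write $\sigma(y)$ for the value of $\sigma$ in the problem $(U^J(y,\cdot),T)$.

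\begin{corr}\label{cor:mcmc}
Suppose that $b\le T\le1$ and that the draws come from the parallel method. For every kernel and every $J$, the process of Theorem~\ref{thm:curve}(a) is an e-process. It satisfies $\EQ[\log W_N]\ge\EQ[\log\Ehat_N]-\epsilon/N$ and, for $C\log N\le M\le N/C$,
\begin{equation*}
    \EQ[\log W_M]\ge\KL(Q,P)-\KL(Q^*,P)-\big(\E^{Q^*}[\sigma(Y^{(0)})]+\epsilon\big)\rho_M.
\end{equation*}
\end{corr}

\begin{proof}
Condition on $Y^{(0)}=y$. Under the null, the data and the draws are iid from $U^J(y,\cdot)$, which gives validity. Under the alternative, the draws keep this law, and $X$ has density $L/\Delta(y)$ with respect to it, where $\Delta=\diff Q^*/\diff P$. This is the problem $(U^J(y,\cdot),T)$, which belongs to $\C_b$. Apply Theorem~\ref{thm:curve}(a) and integrate over $y\sim Q^*$.
\end{proof}

Exact sampling is the special case $U(y,\cdot)=P$. Our lower bounds therefore also constrain every procedure of the form~\eqref{eq:procedure} that is meant to work with all kernels.

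\section{Beyond bounded likelihood ratios}\label{sec:unbounded}

Proposition~\ref{prop:one-constant} leaves room for a limit such as $L/2$. Without a bound on $L$, this too is impossible for a data-visible e-process, but only just.

\begin{theorem}\label{thm:unbounded}
Let $\varphi$ be measurable, with $0\le\varphi(u)\le u$ for $u\ge0$.
\begin{itemize}
\item[(a)] Suppose that $\limsup_{u\to\infty}\varphi(u)/u>0$. Let $W$ be of the form~\eqref{eq:procedure}, with $\liminf_MW_M\ge\varphi(L)$ almost surely under $\QQ$ in every problem with finitely supported $P$. Then $\EP[W_\tau]$ can be made arbitrarily large by choosing such a problem and a bounded time $\tau$ that is a function of $T(X)$.
\item[(b)] Suppose that $\varphi(u)/u\to0$ as $u\to\infty$, and let $\epsilon\in(0,1)$. There is a nondecreasing process of the form~\eqref{eq:procedure} that, in every problem with $0<Z<\infty$ and iid draws, is an e-process and satisfies $\lim_MW_M\ge(1-\epsilon)\varphi(L)$ almost surely.
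\end{itemize}
\end{theorem}

The proof is in Section~\ref{supp:unbounded}. The time $\tau$ in part (a) does not look at the draws. Taking $W_M=\Ehat_M$ shows that the null expectation of a Besag-Clifford e-value can be arbitrarily large if the simulation budget is merely chosen after seeing the data.

\section{Discussion}\label{sec:discussion}

Besag-Clifford e-values combine validity for every fixed number of draws with convergence to the likelihood ratio. We have shown that the first property cannot be strengthened to optional stopping while keeping the second. On $\C_b$, a look that leaves room for later improvement loses at least order $M^{-1/2}$ in e-power, where a final look loses order $M^{-1}$. Algorithm~\ref{alg:topup} attains the best constants in the two regimes that we studied.

These results have limits. The lower bounds do not cover methods that exploit an explicit formula for the density, for example by integrating it. The sharp constants assume known bounds on $T$ and $Z$, and it would be useful to replace these by moment conditions. The threshold $\lambda$ requires no further draws from the model, but it is defined by an average over rearrangements, and we have not studied how to compute it quickly. Finally, the exact frontier remains open when $N/M$ stays bounded. Theorem~\ref{thm:frontier} gives only a necessary condition in that case.

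\section*{Supplemental material}
The remaining proofs follow the references.

\appendix

\section{Proofs}\label{supp:proofs}

\subsection{Preliminaries}\label{supp:prelim}

We use two classical facts about the mean $A$ of $m$ values sampled without replacement from $N$ numbers in $[0,1]$ with mean $\mu$ and variance $s^2$. First, by Theorem~4 of \citet{hoeffding1963}, the Hoeffding and Bernstein inequalities hold as they do for iid sampling. That is, for $t>0$,
\begin{equation}\label{eq:concentration}
    \Pr(|A-\mu|\ge t)\le2e^{-2mt^2},\qquad \Pr(\mu-A\ge t)\le\exp\Big\{-\frac{mt^2}{2(s^2+t/3)}\Big\}.
\end{equation}
Second, if $m\to\infty$, $m/N\to0$ and $s\to s_\infty$, then $\sqrt m(\mu-A)$ converges in distribution to $s_\infty G$. For $s_\infty>0$ this is the central limit theorem of \citet{hajek1960}, whose Lindeberg condition holds because the values are bounded. For $s_\infty=0$ it follows from Chebyshev's inequality.

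To verify equation~\eqref{eq:bc-loss}, put $u=\bar Z_M/Z$. Since $u$ is symmetric in $T_0,\dots,T_M$,
\begin{equation*}
    \hat\ell_M=\EP[(T_0/Z)\log u]=\EP[u\log u].
\end{equation*}
For $u\ge0$ we have $|u\log u-(u-1)-(u-1)^2/2|\le|u-1|^3/2$. Under $\PP$, the variable $u$ has mean $1$ and variance $\sigma^2/(M+1)$. Hoeffding's inequality gives $\EP|u-1|^3=O(M^{-3/2})$ uniformly over $\C_b$. The claim follows, since $\sigma^2\le\EP[T_0^2]/Z^2\le1/b$.

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{supp:frontier}

\begin{proof}[Proof that (a) implies (b)]
Let $P$ be Bernoulli with parameter $\theta\in I=[b,(1+b)/2]$, and let $T$ be the identity. Then $Z=\theta$, and $\sigma_\theta^2=(1-\theta)/\theta$ is bounded away from $0$ and $\infty$ on $I$. Under $\QQ$ we have $T_0=1$ and $L=1/\theta$.

Fix $z\in\mathbb R$ and put $c=\E[(G-z)_+]>0$, so that
\begin{equation*}
    x_z=z+c,\qquad y_z=\E[(G-z)_+^2]-c^2.
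\end{equation*}
Let $g(r)=(r+c)_+^2/2-cr$. This function is convex and nonnegative, and it tends to infinity as $|r|\to\infty$. Apply Proposition~\ref{prop:overshoot} with $\kappa=c\sigma_\theta/\sqrt M$, add $\kappa\ell_M=-\kappa\EQ[\log(\theta W_M)]$ to both sides, and multiply by $M/\sigma_\theta^2$. By (a), uniformly over $\theta\in I$,
\begin{equation}\label{eq:lagrangian}
    \frac y2+cx+o(1)\ge\EQ\bigg[g\bigg(\frac{\sqrt M\log(\theta W_M)}{\sigma_\theta}\bigg)\bigg]-\frac{c^2}2.
\end{equation}

Now give $\theta$ the uniform prior on $I$. The seed carries no information about $\theta$. Hence the prior average of the expectation in equation~\eqref{eq:lagrangian} is at least $\E[\psi_M]$, where
\begin{equation*}
    \psi_M=\inf_{w>0}\E\bigg[g\bigg(\frac{\sqrt M\log(\theta w)}{\sigma_\theta}\bigg)\,\bigg|\,T_1,\dots,T_M\bigg].
\end{equation*}
We claim that $\liminf_M\psi_M\ge\inf_{a\in\mathbb R}\E[g(a+G)]$ almost surely.

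Almost surely, $A_M$ converges to an interior point $\theta_0$ of $I$; fix such a sequence of draws. The posterior is a Beta$(MA_M+1,\,M-MA_M+1)$ distribution restricted to $I$. By the normal limit of the Beta distribution and the delta method, under the posterior $\sigma_\theta\to\sigma_{\theta_0}$ in probability and $\sqrt M\log(\theta/A_M)/\sigma_\theta\to G$ in distribution. For any numbers $\omega_M>0$, write
\begin{equation*}
    \frac{\sqrt M\log(\theta\omega_M)}{\sigma_\theta}=\frac{\sqrt M\log(\theta/A_M)}{\sigma_\theta}+a_M\frac{\sigma_{\theta_0}}{\sigma_\theta},\qquad a_M=\frac{\sqrt M\log(A_M\omega_M)}{\sigma_{\theta_0}}.
\end{equation*}
Along a subsequence with $a_M\to a\in\mathbb R$, this converges in distribution to $G+a$. The lower limit of the posterior mean of $g$ is then at least $\E[g(a+G)]$, because $g$ is continuous and nonnegative. Along a subsequence with $|a_M|\to\infty$, the posterior mean of $g$ tends to infinity. This proves the claim.

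The convex function $a\mapsto\E[g(a+G)]$ has derivative $\E[(a+G+c)_+]-c$, which vanishes at $a=-x_z$. Its minimum is therefore $\E[(G-z)_+^2]/2+cx_z$. Fatou's lemma and equation~\eqref{eq:lagrangian} now give
\begin{equation}\label{eq:tangent}
    y\ge y_z+2c\,(x_z-x).
\end{equation}
The map $z\mapsto x_z$ is a continuous increasing bijection from $\mathbb R$ onto $(0,\infty)$. If $x>0$, choose $z$ with $x_z=x$; then $y\ge y_z$. If $x=0$, equation~\eqref{eq:tangent} gives $y\ge y_z$ for all real $z$, and letting $z\to-\infty$ gives $y\ge1=y_{-\infty}$. The argument used only $N>M$.
\end{proof}

\begin{proof}[Proof that (b) implies (a)]
For $z=-\infty$, report $0$ before time $M$ and $\Ehat_M$ from then on, and use equation~\eqref{eq:bc-loss}. For real $z$, fix $\eta\in(0,1)$ and run Algorithm~\ref{alg:topup} with the estimate in equation~\eqref{eq:two-look}. Take $M$ large enough that $\eta/\sqrt M\ge1/M$ and $H_M\le2$ always.

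\emph{Validity.} Since $|A_M-\bar Z_M|\le1/M$, we have $H_M\ge\bar Z_M$, and so $T_0/H_M\le\Ehat_M$. The quantity $\E^*[R]$ is the average of $T_0/H_M$ over uniform arrangements of $\B$. It is at most $1$ because $\Ehat_M$ is an e-variable under exchangeability. Thus Proposition~\ref{prop:topup} applies.

\emph{The first loss.} We have $\E[A_M]=Z$ and $\E[s_M]\le\sigma Z$. The probability that $A_M<b/2$ is at most $2e^{-Mb^2/2}$. Hence, uniformly over $\C_b$,
\begin{equation}\label{eq:first-loss}
    \ell_M=\EQ\Big[\log\frac{H_M}Z\Big]\le\frac{\EQ[H_M]-Z}{Z}\le\frac{x_z\sigma+\eta/b+o(1)}{\sqrt M}.
\end{equation}

\emph{The later loss.} Let $\sigma_\B$ be the standard deviation of $\B$ divided by its mean. We claim that, uniformly over multisets with $\bar Z_N\ge3b/4$,
\begin{equation}\label{eq:d-bound}
    d(\B)\le\frac{y_z\sigma_\B^2+o(1)}{2M}.
\end{equation}
By compactness, it suffices to consider a sequence of such multisets whose means converge to some $\mu$ and whose standard deviations converge to some $s$.

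Given the element in position $0$, the values $T_1,\dots,T_M$ are sampled without replacement from the other $N$ elements. Whichever element is removed, the mean and the variance change by $O(1/N)$. By Section~\ref{supp:prelim}, under the random arrangement $s_M\to s$ in probability and $\sqrt M(\bar Z_N-A_M)\to sG$ in distribution. Since $\mu>b/2$, it follows that
\begin{equation*}
    \sqrt M(R-1)=\frac{\sqrt M(\bar Z_N-H_M)}{H_M}\longrightarrow\frac{s(G-x_z)-\eta}{\mu}
\end{equation*}
in distribution. The left side has bounded fourth moments by equation~\eqref{eq:concentration}, because $H_M\ge b/2$ and $|\bar Z_N-H_M|\le|\bar Z_N-A_M|+(x_z+1)/\sqrt M$.

Put $\lambda_0=1+\{s(z-x_z)-\eta\}/(\mu\sqrt M)$. Since $z<x_z$, this lies in $(0,1)$ for large $M$. Then
\begin{equation*}
    \sqrt M\{\max(R,\lambda_0)-1\}\longrightarrow\frac{s\{\max(G,z)-x_z\}-\eta}{\mu}
\end{equation*}
in distribution, and the first two moments converge as well. The limit has mean $-\eta/\mu<0$ and variance $y_zs^2/\mu^2$. So $\E^*[\max(R,\lambda_0)]\le1$ eventually, and Proposition~\ref{prop:topup}(c) gives equation~\eqref{eq:d-bound}.

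For the remaining multisets, $d(\B)\le\log(4/b)$. Indeed, if $\bar Z_N\le b/2$, then $R\le1$, so $\lambda=1$ and $d(\B)=0$. Otherwise $R\ge b/4$. Uniformly over $\C_b$, these multisets have $\QQ$-probability exponentially small in $N$. Hoeffding's inequality, applied to the $T_i$ and their squares, also gives $\EQ[\sigma_\B^2\mathbf 1(\bar Z_N\ge3b/4)]\le\sigma^2+o(1)$ uniformly. Finally, $\hat\ell_N=O(1/N)=o(1/M)$. Proposition~\ref{prop:topup}(b) therefore gives $\ell_N\le(y_z\sigma^2+o(1))/(2M)$.

This bound and equation~\eqref{eq:first-loss} hold for each fixed $\eta$. Letting $\eta$ decrease to zero sufficiently slowly with $M$ proves (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve}}\label{supp:curve}

\begin{proof}[Proof of (a)]
Put $\eta=b\epsilon/11$ and $\delta=b\epsilon/4$. Choose $C$ so large that
\begin{equation}\label{eq:C}
    \eta\sqrt{2\log C}\ge2,\qquad C\ge\frac{27}{2\eta^4},\qquad \frac{2C^{-2\eta}}{1-(1+\eta)^{-2\eta}}+\frac{16}{C}\le\delta^2.
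\end{equation}
The looks are those terms of the sequence $m_1=\lceil C\log N\rceil$, $m_{j+1}=\lceil(1+\eta)m_j\rceil$ that do not exceed $N/C$. If there are none, report $0$ before time $N$ and $\Ehat_N$ from then on. Otherwise, run Algorithm~\ref{alg:topup} with
\begin{equation*}
    H_m=\max\{b/2,\;A_m+(s_m+4\eta)\rho_m\}.
\end{equation*}
At every look, $2/\sqrt m\le\eta\rho_m$ by the first condition in equation~\eqref{eq:C}.

\emph{The overshoot.} Let $D_m=(\bar Z_N+N^{-1/2}-H_m)_+$, and let $D$ be the maximum of $D_m$ over the looks. We show that $\E^*[D^2]\le\delta^2/N$ for every multiset. Condition on the element in position $0$. This fixes $A_N$ and $s_N$, and $T_1,\dots,T_m$ is a sample without replacement from a population with this mean and standard deviation.

Let $F_m$ be the event that the sample means of the $T_i$ and of the $T_i^2$ are both within $\eta^2/3$ of their population values. By equations~\eqref{eq:concentration} and~\eqref{eq:C}, its complement has probability at most $4e^{-2m\eta^4/9}\le4N^{-3}$. On $F_m$ we have $s_N^2-s_m^2\le\eta^2$, and hence $s_m\ge s_N-\eta$. Also $\bar Z_N+N^{-1/2}\le A_N+\eta\rho_m$. Therefore, on $F_m$,
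\begin{equation*}
    D_m\le(A_N-A_m-t_0)_+,\qquad\text{where } t_0=(s_N+2\eta)\rho_m.
\end{equation*}
Put $v=s_N+\eta\le1$, so that $t_0\ge(1+\eta)v\rho_m$. The probability of $F_m\cap\{A_N-A_m\ge t\}$ is at most $e^{-mt^2/(2v^2)}$. For $t\le\eta^2/3$ this follows from Bernstein's inequality, and for larger $t$ the event is empty. Thus
\begin{equation*}
    \E^*[D_m^2\mathbf 1_{F_m}\mid T_0]\le\int_0^\infty2u\exp\Big\{-\frac{m(t_0^2+u^2)}{2v^2}\Big\}\diff u\le\frac2m\Big(\frac mN\Big)^{(1+\eta)^2}\le\frac2N\Big(\frac mN\Big)^{2\eta}.
\end{equation*}
We always have $D_m\le2$. There are at most $N$ looks, consecutive looks have ratio at least $1+\eta$, and the last is at most $N/C$. Summing over the looks gives
\begin{equation*}
    \E^*[D^2]\le\frac2N\cdot\frac{C^{-2\eta}}{1-(1+\eta)^{-2\eta}}+\frac{16}{N^2}\le\frac{\delta^2}N.
\end{equation*}

\emph{Validity and the final loss.} Let $H=\min_jH_{m_j}$ and $\lambda_0=1-\epsilon/(2\sqrt N)$. Since $\bar Z_N\le1$, we have $\bar Z_N\le\lambda_0(\bar Z_N+N^{-1/2})$. Hence $\bar Z_N-\lambda_0H\le D$, and $(R-\lambda_0)_+\le2D/b$. It follows that
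\begin{equation*}
    \E^*[\max(R,\lambda_0)]\le\lambda_0+\frac{2\delta}{b\sqrt N}=1,\qquad \Var^*[\max(R,\lambda_0)]\le\frac{4\delta^2}{b^2N}=\frac{\epsilon^2}{4N}.
\end{equation*}
In particular $\E^*[R]\le1$. As $\lambda_0\ge1/2$, Proposition~\ref{prop:topup} gives validity, $W_N\ge\lambda_0\Ehat_N$, and $\ell_N\le\hat\ell_N+\epsilon^2/(2N)$.

\emph{The interim losses.} Let $C\log N\le M\le N/C$, and let $m$ be the last look not exceeding $M$. Then $M<(1+\eta)m$ and $\log(N/M)\ge1$, so $\rho_m\le(1+\eta)\rho_M$. With iid draws, $\E[s_m]\le\sigma Z$ and $\E[(b/2-A_m)_+]\le\E|Z-A_m|\le m^{-1/2}\le\eta\rho_m$. Therefore
\begin{equation*}
    \ell_M\le\frac{\EQ[H_m]-Z}{Z}\le\Big(\sigma+\frac{5\eta}b\Big)(1+\eta)\rho_M\le(\sigma+\epsilon)\rho_M,
\end{equation*}
where the last step uses $\sigma\le1/b$ and $\eta=b\epsilon/11$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\sup_{\C_b}\ell_N\le K/N$. Fix a problem in $\C_b$; we may assume $\sigma>0$. The conditions on $M$ imply that $\rho_M\to0$ and $M^{-1/2}=o(\rho_M)$. Fix $\gamma\in(0,1)$, put $t=\gamma\rho_M/\sigma$, and for large $N$ let
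\begin{equation*}
    P'=(1-t)P+tQ.
\end{equation*}
With the same statistic $T$, we have $Z'=Z(1+t\sigma^2)$, so $(P',T)\in\C_b$.

Let $F=\{\log(W_M/L')\ge M^{-1/2}\}$. Proposition~\ref{prop:overshoot} with $\kappa=0$, applied to the primed problem, and Markov's inequality give
\begin{equation*}
    \QQ'(F)\le2KM/N.
\end{equation*}
On the data, the seed and the first $M$ draws, the log-density of $\QQ$ with respect to $\QQ'$ is
\begin{equation*}
    \Lambda=\log(1+t\sigma^2)-\sum_{i=0}^M\log\{1+t(T_i/Z-1)\}.
\end{equation*}
The first term and the term with $i=0$ are $O(t)$. Under $\QQ$, each of the other $M$ independent terms contributes $t^2\sigma^2/2+O(t^3)$ to the mean and $O(t^2)$ to the variance. Hence $\Lambda$ has mean $(\gamma^2+o(1))\log(N/M)$ and variance $O(\log(N/M))$. Since $\gamma^2<\gamma<1$, Chebyshev's inequality gives
\begin{equation*}
    \QQ(F)\le\QQ\{\Lambda>\gamma\log(N/M)\}+(N/M)^\gamma\,\QQ'(F)\longrightarrow0.
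\end{equation*}

On $F^c$ we have $\log(L/W_M)>\log(Z'/Z)-M^{-1/2}=(1+o(1))\gamma\sigma\rho_M$. Proposition~\ref{prop:overshoot}, now applied to the original problem, gives $\EQ[(\log(W_M/L))_+]\le\sqrt{2K/N}=o(\rho_M)$. Thus
\begin{equation*}
    \ell_M\ge(1+o(1))\gamma\sigma\rho_M\,\QQ(F^c)-o(\rho_M)=(\gamma\sigma-o(1))\rho_M.
\end{equation*}
As $\gamma<1$ was arbitrary, the claim follows. If $T$ is binary, both uses of Proposition~\ref{prop:overshoot} hold without data-visibility.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbounded}}\label{supp:unbounded}

\begin{proof}[Proof of (a)]
There is $c>0$ such that $\varphi(u)\ge2cu$ for arbitrarily large $u$. Let $T$ be the identity on $(0,\infty)$. We construct finitely supported laws $P_k$ with means $Z_k$, together with times $M_k\ge1$, starting from $P_0=\delta_1$ and $M_0=1$.

Given the earlier choices, pick $u_k$ with $\varphi(u_k)\ge2cu_k$, and set
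\begin{equation*}
    p_k=\frac1{2u_k},\qquad v_k=\frac{(1-p_k)Z_{k-1}}{p_k},\qquad P_k=(1-p_k)P_{k-1}+p_k\delta_{v_k}.
\end{equation*}
Take $u_k$ so large that $v_k$ exceeds all earlier atoms and $p_k\le2^{-k}/(4\max_{j<k}M_j)$. Then $Z_k=2p_kv_k$, so the likelihood ratio at $v_k$ equals $u_k$. By the assumption on $W$, there is a time $M_k$ with the following property: if $T_0=v_k$ and the draws are iid from $P_k$, then $W_{M_k}\ge cu_k$ with probability at least $1/2$.

Now fix $n$ and take the null $P_n$. For $1\le k\le n$, the total variation distance between $P_n$ and $P_k$ is at most $\sum_{j>k}p_j\le1/(4M_k)$. So if $T_0=v_k$ and the draws come from $P_n$, then $W_{M_k}\ge cu_k$ with probability at least $1/4$. Moreover, $P_n(\{v_k\})\ge3p_k/4$. Let $\tau=M_k$ when $T_0=v_k$, and $\tau=1$ when $T_0=1$. Then
\begin{equation*}
    \E^{P_n}[W_\tau]\ge\sum_{k=1}^n\frac{3p_k}4\cdot\frac{cu_k}4=\frac{3cn}{32},
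\end{equation*}
which is unbounded in $n$.
\end{proof}

\begin{proof}[Proof of (b)]
Put $\eta=\epsilon/2$. We first treat the function $\min(u,K)$, for $K\ge1$. Let
\begin{gather*}
    r_m=\sqrt{\frac{\log\{2m(m+1)K/\eta\}}{2m}},\\
    \mathcal A_m=\{0\}\cup\Big\{a>0:\frac1m\sum_{i=1}^m\min(aT_i,K)+Kr_m\le1\Big\},
\end{gather*}
and define the nondecreasing process
\begin{equation*}
    W^K_M=\sup\{\min(aT_0,K):a\in\mathcal A_1\cup\dots\cup\mathcal A_M\}.
\end{equation*}

The empirical distribution function of $m$ iid variables is uniformly within $r$ of the true one, except with probability $2e^{-2mr^2}$ \citep{massart1990}. By a union bound, outside an event of probability at most $\eta/K$ this holds with $r=r_m$ for all $m$. In that case the empirical and true means of $\min(aT,K)$ differ by at most $Kr_m$ for every $a$. Each $\mathcal A_m$ is then contained in the nonrandom set
\begin{equation*}
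    \mathcal A=\{a\ge0:\EP[\min(aT_0,K)]\le1\}.
\end{equation*}
By monotone convergence, $\sup_{a\in\mathcal A}\min(aT_0,K)$ has null expectation at most $1$. Since $W^K_M\le K$ always, we obtain $\EP[W_M^K]\le1+\eta$. By the strong law of large numbers, almost surely every $a\in(0,1/Z)$ belongs to $\mathcal A_m$ for large $m$. Hence $\lim_MW^K_M\ge\min(L,K)$.

For general $\varphi$, take the weights $\pi_1=1-\eta$ and $\pi_j=\eta2^{1-j}$ for $j\ge2$, which sum to $1$. Choose $1\le K_1<K_2<\cdots$ tending to infinity such that $\varphi(u)\le\pi_{j+1}u$ for $u>K_j$. Then
\begin{equation*}
    \sum_{j\ge1}\pi_j\min(u,K_j)\ge(1-\eta)\varphi(u)\qquad\text{for all }u\ge0.
\end{equation*}
Indeed, the first term suffices when $u\le K_1$, and the term with index $j+1$ suffices when $K_j<u\le K_{j+1}$. The process $W_M=(1+\eta)^{-1}\sum_j\pi_jW_M^{K_j}$ is nondecreasing and has null expectation at most $1$. Its limit is almost surely at least $(1-\eta)\varphi(L)/(1+\eta)\ge(1-\epsilon)\varphi(L)$.
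\end{proof}

\end{document}
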